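# Sharp Support Recovery Guarantees for Convolutional Sparse Coding with Receptive Field Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional sparse code explains a long signal by a few shifted filters per location. When amplitudes vary widely along the signal, no single threshold isolates the active filters, so Pereg, Cohen and Vassiliou proposed normalizing each receptive field first. With coherence $\mu$, at most $s$ spikes per stripe and local amplitude ratio $R$, their guarantee requires $s^{3/2}\mu R\lesssim1$ and rests on working assumptions about the normalized signal. We modify the normalization and remove these assumptions. If $R$ bounds the ratio in every stripe, one iteration recovers the support when $(3s-2)\mu R<1$. Two iterations recover it when $\mu((s-1)R+8s)\le1$, even with noise as large as one sixth of the weakest spike. We also find the exact limit of all methods with a bounded receptive field. For $s\ge2$ and $R\ge42$, noiseless recovery can be guaranteed if and only if $\mu$ is below an explicit value $\mu_c$, where $0<1/\mu_c-(s-1)R<1/(R-1)$.

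## I. Introduction

The goal of sparse coding is to identify the few atoms that generated an observed signal. The observation is modeled as
$$\mathbf y=\mathbf D\mathbf x+\mathbf e,\tag{1}$$
where the columns $\mathbf d_j$ of the dictionary $\mathbf D$ are the atoms, $\mathbf x$ is sparse and $\mathbf e$ is noise. In convolutional sparse coding (CSC), the atoms are all the shifts of a few short filters.

The fastest solver applies a threshold to $\mathbf D^T\mathbf y$. Its guarantee depends on the ratio between the strongest and weakest spikes of the whole signal [2], which is large in applications such as seismic inversion. Pereg, Cohen and Vassiliou [1] introduced receptive field normalization (RFN) to replace this global ratio by a local one. Their main theorem gives a condition for support recovery in a single iteration.

In this paper we determine how large the local ratio can be. The contributions are as follows.

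1. We prove a one-iteration guarantee without the working assumptions of [1], and lower the dependence on sparsity from $s^{3/2}$ to $s$ (Theorem 1).
2. We show that a second iteration attains the optimal leading constant, with a noise tolerance independent of $s$ and $R$ (Theorem 2).
3. For $R\ge42$, we find the exact coherence threshold for recovery with a bounded receptive field (Theorem 3). The converse covers every convolutional network of fixed depth and kernel size, however wide and however trained.

Our normalization differs from that of [1]. We also bound the amplitude ratio in stripes centered off the support, which [1] does not. Theorem 4 shows that no method with a bounded receptive field can do without such a bound.

Section II reviews earlier guarantees and Section III sets up the model. Section IV presents the algorithm and the theorems. Section V compares the bounds numerically, and Section VI concludes. The proofs are in Appendices A–D.

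## II. Background and Related Work

Let $\mu$ be the coherence and $s$ the number of spikes per stripe, both defined in Section III. Let $\varepsilon$ bound the noise in each patch. Put $\Delta=|\mathbf x|_{\max}/|\mathbf x|_{\min}$ and $\eta=\varepsilon/|\mathbf x|_{\min}$, where the extrema are over the support.

### A. Convolutional Sparse Coding

Papyan, Sulam and Elad [3, Theorems 8 and 9] proved that orthogonal matching pursuit and basis pursuit recover $\mathbf x$ from noiseless data if $(2s-1)\mu<1$. Both methods use the entire signal. For plain thresholding, Papyan, Romano and Elad [2] proved support recovery if
$$(2s-1)\mu\Delta+2\eta<1.\tag{2}$$

### B. Iterative Shrinkage Algorithms

Maleki [4] analyzed iterative thresholding under a global sparsity bound. His iteration count grows with the sparsity and with the logarithms of the amplitude ratios. Chen et al. [5] proved linear convergence of unfolded iterations with thresholds that exclude false detections. Li et al. [6] obtained such thresholds from the global norm of the residual. Our Lemma 1 is a localized form of this idea. Thresholds computed from order statistics of neighboring cells are classical in radar detection [7].

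### C. Receptive Field Normalization

The method of [1] divides each sample by the norm of the surrounding patch, correlates the result with the atoms, and applies one global threshold. Let $R$ bound the amplitude ratio in each stripe centered at a spike. Without noise, the condition of [1, Theorem 1] is
$$\frac{s\mu R}{1+\mu}\left(1+\sqrt{\frac{s}{1-(s-1)\mu}}\right)<1.\tag{3}$$
Its noisy version also forces $\varepsilon<(1+\mu)\tau/(2sR)$, where $\tau$ is a lower bound on all patch norms.

The proof uses three working assumptions, which the authors note need not hold in practice. In particular, the local energy is taken to be constant around each spike, and normalization is taken not to increase correlations with inactive atoms.

To our knowledge, (3) is the best previous guarantee of this kind in terms of the local ratio, and no converse was known.

## III. Problem Formulation

### Signal model

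The dictionary consists of the shifts of finitely many unit-norm filters of length $L$. Atom $\mathbf d_j$ has position $n(j)$ and is supported in the samples $n(j),\dots,n(j)+L-1$. We assume $|\mathbf d_j^T\mathbf d_k|\le\mu$ for $j\ne k$, where $0<\mu\le1$. Every $L$ consecutive samples of $\mathbf e$ have $\ell_2$ norm at most $\varepsilon$, so $|\mathbf d_j^T\mathbf e|\le\varepsilon$.

The stripe of $j$, with and without its center, is
$$S_j=\{k:|n(k)-n(j)|\le L-1\},\qquad S_j^\circ=S_j\setminus\{j\}.$$
Note that $k\in S_j$ if and only if $j\in S_k$. Atoms outside $S_j$ are orthogonal to $\mathbf d_j$. Hence every vector $\mathbf z$ satisfies
$$\big|\mathbf d_j^T\mathbf D\mathbf z-z[j]\big|\le\mu\sum_{k\in S_j^\circ}|z[k]|.\tag{4}$$
We write $K=\mathrm{Supp}(\mathbf x)$ and call its elements spikes.

*Definition 1: Locally Balanced Codes.* For $1\le R\le Q$, a code $\mathbf x$ belongs to $\mathcal X(s,R,Q)$ if

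1. every stripe contains at most $s$ spikes;
2. $|x[k]|\le R|x[l]|$ for all spikes $k,l\in S_i$, whenever $i\in K$;
3. $|x[k]|\le Q|x[l]|$ for all spikes $k,l\in S_j$, for every $j$.

The first two conditions are those of [1]. The basic case is $Q=R$. Neither $\Delta$ nor the signal length is restricted.

*Definition 2: Bounded Receptive Field.* A decoder has radius $r$ if its decision on whether $j\in K$ depends on $\mathbf y$ only through the samples $y[n]$ with $|n-n(j)|\le rL$. It may depend arbitrarily on $j$, on $\mathbf D$ and on the model parameters.

Throughout, we abbreviate
$$q=s-1,\qquad \kappa=q\mu R.$$

## IV. Proposed Method

### A. Receptive Field Normalization Thresholding Algorithm

Seen through a short window, the faint tail of a strong atom can look exactly like an isolated weak atom. We therefore normalize after correlating, and compare each response with those of the overlapping atoms.

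**Algorithm 1.** The inputs are $\mathbf y$, $\mathbf D$ and the bounds $s,\mu,R,\varepsilon$, with $\kappa<1$. Set $\mathbf x_0=\mathbf 0$, $\alpha_1=\kappa$, $\alpha_2=0.15$ and $\beta_\theta=\mu/(1-\alpha_\theta)$. For $\theta=1,2$:

1. Compute $\mathbf c_\theta=\mathbf D^T(\mathbf y-\mathbf D\mathbf x_{\theta-1})$ and $\mathbf u_\theta=\mathbf x_{\theta-1}+\mathbf c_\theta$.
2. Put $w_\theta[k]=|c_\theta[k]|+\alpha_\theta|x_{\theta-1}[k]|+\varepsilon$.
3. Let $\sigma_\theta[j]$ be the largest sum of at most $s$ of the values $w_\theta[k]$, $k\in S_j^\circ$.
4. Set $x_\theta[j]=u_\theta[j]$ if $|u_\theta[j]|-\varepsilon>\beta_\theta\sigma_\theta[j]$, and $x_\theta[j]=0$ otherwise.

As in [1], each iteration uses a local scale $\sigma_\theta[j]$ and a single global threshold $\beta_\theta$. One iteration is a decoder of radius 2, and two iterations form a decoder of radius 4.

### B. Theoretical Analysis

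**Theorem 1** (Support Recovery in One Iteration). *Let $\mathbf y$ obey (1) with $\mathbf x\in\mathcal X(s,R,Q)$.*

*(a) If $s\mu Q\le R$ and*
$$(3s-2)\mu R+2(1+\mu)\eta<1,\tag{5}$$
*then $\mathrm{Supp}(\mathbf x_1)=K$.*

*(b) Let $E[j]$ be the $\ell_2$ norm of $\mathbf y$ on the samples $n(j)-L+1,\dots,n(j)+2L-2$. If $Q=R$, $s\mu R\le1/5$ and $\eta\le1/8$, then*
$$K=\{j:|\mathbf d_j^T\mathbf y|>1.4\,\mu\sqrt s\,E[j]+1.25\,\varepsilon\}.$$

*Proof:* see Appendix A.

When $Q=R$, the requirement $s\mu Q\le R$ follows from (5). Without noise, (3) implies (5) for every $s$, as we check in Appendix A. Part (b) shows that the gain of order $\sqrt s$ is also available with normalization by the local energy.

**Theorem 2** (Support Recovery in Two Iterations). *Let $s\ge2$, and let $\mathbf y$ obey (1) with $\mathbf x\in\mathcal X(s,R,Q)$. Assume that*
$$(s-1)\mu R+\max\{8s\mu,\ 4(s\mu)^2Q\}\le1,\qquad |\mathbf x|_{\min}\ge6\varepsilon.\tag{6}$$
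*Then $\mathbf x_2$ has the same support and signs as $\mathbf x$.*

*Moreover, for $\theta\ge2$ let $\mathbf x_{\theta+1}$ be the restriction of $\mathbf x_\theta+\mathbf D^T(\mathbf y-\mathbf D\mathbf x_\theta)$ to this support. Then, for all $t\ge0$ and $i\in K$,*
$$|x_{2+2t}[i]-x[i]|\le0.15\cdot32^{-t}|x[i]|+\tfrac87\varepsilon.\tag{7}$$

*Proof:* see Appendix B.

For $Q=R$ we have $4(s\mu)^2R\le8s\mu\kappa$. The coherence condition in (6) then reduces to
$$\mu\big((s-1)R+8s\big)\le1,\tag{8}$$
which holds whenever $R\le\frac1{(s-1)\mu}-16$. The noise condition is within a factor of 3 of the best possible, because $\mathbf y=\varepsilon\mathbf d_i$ is consistent both with the zero code and with a spike of height $2\varepsilon$.

We next ask whether more iterations, or an arbitrary network, could do better. For $s\ge2$, let $\mu_c=\mu_c(s,R)$ be the root in $(0,1/(qR))$ of
$$R\big(1-(s-1)\mu R\big)\big(1-(s-2)\mu\big)=\mu.\tag{9}$$
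The root exists and is unique, since the left side decreases from $R$ to $0$ on this interval. For example, $\mu_c(2,R)=1/(R+1/R)$.

**Theorem 3** (Exact Limit of Bounded Receptive Fields). *Let $s\ge2$ and $\mathbf e=\mathbf 0$.*

*(a) Let $R\ge42$ and $\mu<\mu_c$. There is $r=r(s,R,\mu)$ such that, for every dictionary of coherence at most $\mu$ and every signal length, some decoder of radius $r$ recovers the support of every $\mathbf x\in\mathcal X(s,R,R)$.*

*(b) Let $R\ge1$. There are $s$ filters whose shifts have coherence at most $\mu_c$ such that, for every $r$ and all sufficiently large signal lengths, no decoder of radius $r$ recovers the support of every $\mathbf x\in\mathcal X(s,R,R)$.*

*For $R>1$, the threshold satisfies*
$$(s-1)R<\frac1{\mu_c}<(s-1)R+\frac1{R-1}.\tag{10}$$

*Proof:* see Appendix C.

Thus no bounded receptive field can guarantee recovery at $R=\frac1{(s-1)\mu}$, while two iterations succeed at a ratio smaller by only 16. The obstruction comes from locality alone. For $R\ge42$ we have $(2s-1)\mu_c<1/14$, so the global methods of [3] still succeed.

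**Theorem 4** (Necessity of a Bound on $Q$ and of the Second Iteration). *Let $s\ge2$ and $\mathbf e=\mathbf 0$.*

*(a) For every $Q\ge1$, there are filters whose shifts have coherence at most $1/(\lfloor s/2\rfloor\sqrt Q)$ and for which the conclusion of Theorem 3(b) holds on $\mathcal X(s,1,Q)$.*

*(b) For every $R\ge1$, there are a dictionary of coherence at most $1/(2(s-1)R+1)$ and a code in $\mathcal X(s,R,R)$ such that an active and an inactive atom have the same position and the same correlation with $\mathbf y$.*

*Proof:* see Appendix D.

By part (a), every coherence-based guarantee with a bounded receptive field needs $(s\mu)^2Q<9$. The term involving $Q$ in (6) therefore has the right order. Taking $R=1$ and $Q$ large also shows that (3) alone cannot suffice once the auxiliary assumptions of [1] are dropped.

By part (b), thresholding $|\mathbf D^T\mathbf y|$ once loses asymptotically a factor of at least two in $R$, however the threshold at each position is chosen.

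## V. Numerical Comparison

Table I evaluates the noiseless bounds for $R=Q=50$. Each entry is the value of $1/\mu$ above which recovery is guaranteed, so smaller is better.

**Table I.** Required inverse coherence (rounded).

| $s$ | Condition (3) of [1] | One iteration (5) | Two iterations (8) | Exact limit $1/\mu_c$ |
|---|---|---|---|---|
| 2 | 241 | 200 | 66 | 50.02 |
| 10 | 2084 | 1400 | 530 | 450.02 |
| 100 | 55044 | 14900 | 5750 | 4950.02 |

## VI. Conclusions

Two locally normalized thresholding iterations recover the support of a convolutional sparse code, whatever its length and global dynamic range. When $Q=R$, the local ratio they tolerate is within an additive constant of the limit for all bounded receptive fields.

We found that limit exactly for noiseless data and $R\ge42$, using a decoder that performs an exhaustive local search. The exact limit for smaller $R$ remains open. Like (3), our conditions are worst-case coherence bounds, so they do not explain the success reported in [1] for overlapping, highly coherent seismic wavelets.

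## Appendix A

**Proof of Theorem 1**

**Lemma 1** (No False Detections). *Suppose that $\mathrm{Supp}(\mathbf x_{\theta-1})\subseteq K$ and*
$$|u_\theta[i]-x[i]|\le\alpha_\theta|x[i]|+\varepsilon\qquad\forall i\in K.\tag{11}$$
*Then $\mathrm{Supp}(\mathbf x_\theta)\subseteq K$.*

*Proof.* Put $\mathbf z=\mathbf x-\mathbf x_{\theta-1}=\mathbf c_\theta+(\mathbf x-\mathbf u_\theta)$, which is supported in $K$. For $k\in K$,
$$|z[k]|\le|c_\theta[k]|+\alpha_\theta\big(|z[k]|+|x_{\theta-1}[k]|\big)+\varepsilon,$$
so $|z[k]|\le w_\theta[k]/(1-\alpha_\theta)$. For $j\notin K$, (4) now gives
$$|u_\theta[j]|\le\varepsilon+\mu\sum_{k\in K\cap S_j^\circ}|z[k]|\le\varepsilon+\beta_\theta\sigma_\theta[j].\qquad\square$$

For $\theta=1$, (11) follows from (4), since a spike $i$ has at most $q$ other spikes in its stripe, each of magnitude at most $R|x[i]|$. Hence $\mathrm{Supp}(\mathbf x_1)\subseteq K$ whenever $\kappa<1$.

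It remains to detect a given $i\in K$. Scaling $\mathbf x$, $\mathbf e$ and $\varepsilon$ together changes no decision, so we may assume $|x[i]|=1$. Then $\varepsilon\le\eta$ and $|c_1[i]|\ge1-\kappa-\eta$.

*Part (a).* Let $k\in S_i^\circ$, so that $i\in S_k$.

- If $k\in K$, all spikes in $S_k$ have magnitude at most $R$. By (4), $w_1[k]\le R+\kappa+2\eta$. There are at most $q$ such indices.
- If $k\notin K$, these spikes have magnitude at most $Q$, and $w_1[k]\le s\mu Q+2\eta\le R+2\eta$.

Since $q\mu\le\kappa$, it follows that
$$\mu\sigma_1[i]\le s\mu R+\kappa^2+2s\mu\eta.$$
The spike is detected if the right side is smaller than $(1-\kappa)(1-\kappa-2\eta)$. This is equivalent to
$$s\mu R+2\kappa+2\eta(1-\kappa+s\mu)<1,$$
which follows from (5) because $s\mu R+2\kappa=(3s-2)\mu R$ and $s\mu-\kappa\le\mu$.

*Part (b).* Here $\kappa$, $s\mu$ and $\mu\sqrt s$ are all at most $1/5$. By Gershgorin's theorem, any set of atoms with at most $s$ members per stripe has a Gram matrix of norm at most $1+q\mu\le1.2$, as in [3, Lemma 1].

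All atoms of $S_j$ are supported in the window defining $E[j]$. By Cauchy–Schwarz, $\sigma_1[j]\le\sqrt{1.2s}\,E[j]+s\varepsilon$. Since $\beta_1\le1.25\mu$,
$$\varepsilon+\beta_1\sigma_1[j]\le1.4\,\mu\sqrt s\,E[j]+1.25\,\varepsilon.$$
Lemma 1 therefore excludes false detections.

The atoms meeting the window of $E[i]$ lie in two stripes, both containing $i$. They include at most $2s$ spikes, each of magnitude at most $R$. Hence $E[i]\le\sqrt{2.4s}\,R+\sqrt3\,\eta$, and the threshold at $i$ is at most $0.434+1.74\eta<0.66$. On the other hand, $|c_1[i]|\ge0.8-\eta\ge0.675$. ∎

*Comparison with (3).* To see that (3) implies (5) when $\eta=0$, it suffices to show that
$$s+\frac{s^{3/2}}{\sqrt{1-q\mu}}\ge(3s-2)(1+\mu)\qquad\text{whenever }q\mu<1.$$
For $s=1$ this says $\mu\le1$. For $s=2$ it says $(1-\mu)(1+2\mu)^2\le2$, which holds because the maximum is attained at $\mu=1/2$.

For $s\ge3$ we have $\mu<1/2$ and $(1-q\mu)^{-1/2}\ge1+\mu$. The left side is then at least $(1+\mu)(2s/3+s^{3/2})$. The arithmetic–geometric mean inequality gives $s^{3/2}+2\ge3s/2^{1/3}>7s/3$, which completes the check.

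## Appendix B

**Proof of Theorem 2**

Put $\nu=s\mu$ and $\gamma=s\beta_1=\nu/(1-\kappa)$. By (6) and $s\ge2$,
$$\gamma\le\tfrac18,\qquad \nu^2Q\le\gamma\nu Q\le\tfrac14,\qquad \tfrac\nu2\le q\mu\le\nu\le\tfrac{1-\kappa}8.$$
By Appendix A, $\mathbf z=\mathbf x-\mathbf x_1$ is supported in $K$. Call a spike *found* if it lies in $\mathrm{Supp}(\mathbf x_1)$, and *missed* otherwise. Fix $i\in K$ and scale so that $|x[i]|=1$. Then $\varepsilon\le1/6$.

*Step 1: The error after one iteration.* We claim that
$$q\mu|z[k]|\le0.15\qquad\forall k\in K\cap S_i.\tag{12}$$
Since $i\in S_k$, the spikes in $S_k$ have magnitude at most $R$. Thus $|c_1[k]-x[k]|\le\kappa+\varepsilon$. If $k$ is found, then $q\mu|z[k]|\le\frac18\cdot\frac76<0.15$.

Suppose that $k$ is missed, and put $A=|x[k]|=|z[k]|$. Each $l\in S_k^\circ$ has $k$ in its stripe. By (4),
$$w_1[l]\le\begin{cases}R+\kappa A+2\varepsilon,&l\in K,\\ \nu QA+2\varepsilon,&l\notin K.\end{cases}$$
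Because $k$ is missed, $|c_1[k]|\le\varepsilon+\gamma\max_{l\in S_k^\circ}w_1[l]$. Using $2\varepsilon(1+\gamma)\le3/8$, we obtain
$$A\le\kappa+\tfrac38+\max\left\{\tfrac{R+A}8,\ \tfrac A4\right\}.$$
If the first term attains the maximum, then $A\le\frac87(\kappa+\frac38)+\frac R7$, and
$$q\mu A\le\tfrac17\left[(1-\kappa)\left(\kappa+\tfrac38\right)+\kappa\right]\le\tfrac17\left(1+\tfrac9{256}\right)<0.15.$$
Otherwise $A\le\frac43(\kappa+\frac38)$, and $q\mu A\le\frac16(1-\kappa)(\kappa+\frac38)<0.08$. This proves (12).

By (4) and (12), $|u_2[i]-x[i]|\le0.15|x[i]|+\varepsilon$. Since $i$ was arbitrary, (11) holds for $\theta=2$. Lemma 1 gives $\mathrm{Supp}(\mathbf x_2)\subseteq K$.

*Step 2: Detection.* We show that $\nu w_2[k]\le0.4$ for every $k\in S_i^\circ$.

- If $k$ is a missed spike, (11) gives $w_2[k]\le1.15|x[k]|+2\varepsilon$. By (12), $\nu|x[k]|\le0.3$. Hence $\nu w_2[k]\le0.345+\frac1{24}<0.4$.

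- If $k$ is a found spike, then $x_1[k]=c_1[k]$, so
$$c_2[k]=-\sum_{l\in K\cap S_k^\circ}\mathbf d_k^T\mathbf d_l\,x_1[l].$$
Here $|x_1[l]|\le(1+\kappa)|x[l]|+\varepsilon\le2R+\varepsilon$, so $|c_2[k]|\le2\kappa+\varepsilon$. Also $|x_1[k]|\le R+\kappa+\varepsilon$. Therefore $w_2[k]\le2.15(\kappa+\varepsilon)+0.15R$, and
$$\nu w_2[k]\le\tfrac{2.15}8(1-\kappa)\left(\kappa+\tfrac16\right)+0.3\kappa<0.1+0.3.$$

- If $k\notin K$, each spike $l\in S_k$ satisfies $|z[l]|\le|x[l]|+\varepsilon\le Q+\varepsilon$. By (4), $w_2[k]\le\nu Q+3\varepsilon$. Hence $\nu w_2[k]\le\frac14+\frac1{16}$.

Consequently,
$$\beta_2\sigma_2[i]\le\frac{0.4}{0.85}<\frac12<0.85-2\varepsilon\le|u_2[i]|-\varepsilon.$$
So $i$ is detected. Its sign is correct because $|u_2[i]-x[i]|<1$.

*Step 3: Amplitudes.* Put $B=\varepsilon/(1-q\mu)\le8\varepsilon/7$. Suppose that $|x_\theta[l]-x[l]|\le a|x[l]|+B$ for all $l\in K$. By (4), the error of $\mathbf x_{\theta+1}$ at each spike $k\in S_i$ is at most $a\kappa|x[i]|+B$. Applying (4) again, the error of $\mathbf x_{\theta+2}$ at $i$ is at most $aq\mu\kappa|x[i]|+B$.

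Since $q\mu\kappa\le\kappa(1-\kappa)/8\le1/32$, induction from $\theta=2$ and $a=0.15$ proves (7). ∎

## Appendix C

**Proof of Theorem 3**

For $0<\mu<1/(qR)$, define
$$p(\rho)=\frac\rho\mu-1-(q-1)R,\qquad P=p(R),\qquad \Gamma=\frac1\mu-qR-\frac{qR}P.$$
Since $1+(q-1)R\le qR<1/\mu$, we have
$$p(\rho)>qR(\rho-1)\quad(\rho>0),\qquad \mu P>R-1.\tag{13}$$
Direct expansion gives
$$\mu^2P\,\Gamma=R(1-\kappa)\big(1-(q-1)\mu\big)-\mu.$$
Thus $\Gamma>0$ for $\mu<\mu_c$, and $\Gamma=0$ at $\mu=\mu_c$. The latter fact and (13) prove (10).

### Part (a)

Choose an integer $J\ge1$ with $(R-1)^J>R/\Gamma$, and put $r=2J+6$.

To decide on index $j$, the decoder finds any $\mathbf x'\in\mathcal X(s,R,R)$ such that $\mathbf D\mathbf x'$ agrees with $\mathbf y$ within distance $rL$ of $n(j)$. Such a code exists, since $\mathbf x$ is one. The decoder declares $j$ active if $j\in K'=\mathrm{Supp}(\mathbf x')$.

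Suppose that it errs, so that $j$ lies in exactly one of $K$ and $K'$. Put $\mathbf z=\mathbf x-\mathbf x'$. We follow a path along which $|z|$ grows, and show that the path cannot continue to the edge of the window.

*Step 1: A growing path.* Let $i_0=j$, and let $i_{t+1}$ maximize $|z|$ over $S_{i_t}$. Write $Z_t=|z[i_t]|$, $n_t=n(i_t)$ and $S(t)=S_{i_t}$. Note that $Z_0>0$.

For $t\le r-1$, the atom $i_t$ lies inside the window where $\mathbf D\mathbf z$ vanishes. By (4),
$$\frac{Z_t}\mu\le\sum_{k\in S(t)\setminus\{i_t\}}|z[k]|.\tag{14}$$
The sum has at most $2s-1\le3q$ nonzero terms, and at most $2q$ if $i_t\in K\cap K'$. Since $1/\mu>qR$,
$$Z_{t+1}>\tfrac R3Z_t,\qquad\text{and}\qquad Z_{t+1}>\tfrac R2Z_t\ \text{ if }i_t\in K\cap K'.\tag{15}$$

In particular, for $t\le r-2$ we have $Z_{t+2}>Z_{t+1}$, so $i_{t+2}\notin S(t)$. Each step changes the position by at most $L-1$, while two consecutive steps change it by at least $L$. Hence the positions $n_t$ are strictly monotone. By symmetry, we assume that they increase.

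*Step 2: The path visits the two supports in pairs.* We claim that, for $t\le r-2$, the index $i_t$ lies in exactly one support. This holds for $t=0$. At a first failure we would have, say, $i_t\in K\setminus K'$ and $i_{t+1}\in K\cap K'$. Then
$$|x[i_{t+1}]|\le RZ_t<3Z_{t+1},\qquad |x'[i_{t+1}]|<4Z_{t+1}.$$
Both $i_{t+1}$ and $i_{t+3}$ lie in $S(t+2)$, so $Z_{t+3}<7RZ_{t+1}$. But (15) gives $Z_{t+3}>R^2Z_{t+1}/6\ge7RZ_{t+1}$, because $R\ge42$. This proves the claim.

Next, for $t\le r-4$, the indices $i_t$ and $i_{t+2}$ lie in different supports. Otherwise $Z_{t+2}\le RZ_t$, since both are in $S(t+1)$, and this contradicts (15).

Call $t$ *weak* if $i_t$ and $i_{t+1}$ lie in the same support. By the above, weak and non-weak times alternate. For weak $t$, put
$$\rho_t=Z_{t+1}/Z_t\in(R/3,R].$$
Fix a weak $t$ with $3\le t\le r-4$. After exchanging the two codes if necessary,
$$i_{t-3},\,i_t,\,i_{t+1}\in K\setminus K',\qquad i_{t-2},\,i_{t-1},\,i_{t+2}\in K'\setminus K.$$

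*Step 3: Locating the other spikes.* We show that
$$K'\cap S(t)\subseteq S(t-1),\qquad K\cap S(t-1)\subseteq S(t).\tag{16}$$
By (15), three steps multiply $Z$ by more than $(R/3)^3>R^2$.

Let $k\in K'\cap S(t)$. If $n(k)\ge n_t$, then $k\in S(t+1)$. This gives $Z_{t+2}\le R|x'[k]|\le R^2Z_{t-1}$, which is impossible. So $n(k)$ and $n_{t-1}$ both lie in $[n_t-L+1,n_t]$, and $k\in S(t-1)$.

Let $k\in K\cap S(t-1)$. If $n(k)\le n_{t-1}$, then $k\in S(t-2)$. This gives $Z_t\le R|x[k]|\le R^2Z_{t-3}$, which is again impossible. So $n(k)$ and $n_t$ both lie in $[n_{t-1},n_{t-1}+L-1]$, and $k\in S(t)$.

*Step 4: A recursion for $\rho_t$.* Let $b=|K\cap S(t-1)|$. This set contains $i_t$, so $b\ge1$.

Apply (14) at time $t-1$. The indices in $K$ contribute at most $bZ_t$, and $i_{t-2}$ contributes $Z_{t-2}$. There are at most $q-1$ further indices in $K'\setminus K$, each contributing at most $RZ_{t-2}$. Dividing by $Z_{t-2}$ gives
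$$p(\rho_{t-2})\le b\,Z_t/Z_{t-2}.\tag{17}$$

Now apply (14) at time $t$. By (16), its nonzero terms fall into three groups.

- The $b-1$ indices of $K\cap S(t-1)$ other than $i_t$ contribute at most $Z_t$ each.
- At most $s-b$ other indices of $K$ contribute at most $Z_{t+1}$ each.
- The indices of $K'\setminus K$ lie in $S(t-1)$ and differ from $i_{t-2}$, since $i_{t-2}\notin S(t)$. There are at most $q$ of them, and each contributes at most $RZ_{t-2}$.

Dividing by $Z_t$ and using (17), we get
$$\frac1\mu\le(b-1)+(s-b)\rho_t+\frac{b\,qR}{p(\rho_{t-2})}.$$
By (13), $qR/p(\rho_{t-2})<1$. The coefficient of $b$ on the right is therefore less than $2-\rho_t<0$. We may thus replace $b$ by 1:
$$\frac1\mu\le q\rho_t+\frac{qR}{p(\rho_{t-2})}.\tag{18}$$

*Step 5: Contradiction.* Put $\delta_t=R-\rho_t\in[0,R]$. From (18) and (13),
$$\Gamma+q\delta_t\le qR\left(\frac1{p(\rho_{t-2})}-\frac1P\right)=\frac{qR}{p(\rho_{t-2})}\cdot\frac{\delta_{t-2}}{\mu P}\le\frac{\delta_{t-2}}{R-1}.$$
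So both $\delta_t$ and $\Gamma$ are at most $\delta_{t-2}/(R-1)$. The range $3\le t\le r-4$ contains $J$ consecutive weak times. Iterating over them gives $\Gamma\le R/(R-1)^J$, contrary to the choice of $J$. This proves part (a).

### Part (b)

We build filters from a *head* and a *tail*, so that the tails at one position cancel the heads at the next. All other shifts are controlled by a set with distinct differences, a classical device [8].

**Lemma 2.** *Let $\mathbf h_a,\mathbf g_a\in\mathbb R^k$ be finitely many pairs with $\|\mathbf h_a\|^2+\|\mathbf g_a\|^2=1$. Suppose that*
$$|\mathbf h_a^T\mathbf h_{a'}+\mathbf g_a^T\mathbf g_{a'}|\le\mu\quad(a\ne a'),\qquad|\mathbf g_a^T\mathbf h_{a'}|\le\mu\quad(\text{all }a,a').$$
*Then there are $\ell$ and a linear isometry $\Phi:\mathbb R^k\to\mathbb R^\ell$ such that the shifts of the filters $(\Phi\mathbf h_a,\mathbf 0_\ell,\Phi\mathbf g_a)$, of length $L=3\ell$, have coherence at most $\mu$.*

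*Proof.* Take an integer $N\ge4/\mu$, and put $M=kN$ and $\ell=2M^3$. The $M$ integers $v+2Mv^2$, $0\le v<M$, lie in $[0,\ell)$. Their nonzero differences are distinct: the residue of a difference modulo $2M$ determines $v-v'$, and the difference then determines $v+v'$.

Split these integers into $k$ groups of size $N$. Let $\Phi$ copy the $i$th coordinate, divided by $\sqrt N$, onto the $i$th group. At any nonzero relative shift, two images overlap in at most one sample. For vectors of norm at most 1, the inner product is then at most $1/N$ in magnitude.

At relative shifts $0$ and $\pm2\ell$, the inner products of the filters are those in the hypothesis. At any other shift, they are sums of four terms, each at most $1/N$ in magnitude. $\square$

Call the atoms at position $2\ell t$ *block $t$*. Two blocks met by the same stripe have indices differing by at most 2. A stripe centered in block $t$ meets only blocks $t-1$, $t$ and $t+1$.

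Suppose that $\mathbf z$ is supported on blocks $0,\dots,8r+1$, and that the weighted tails of each block but the last cancel the weighted heads of the next. We call such a $\mathbf z$ a *chain*. Then $\mathbf D\mathbf z$ vanishes on the samples $\ell,\dots,(16r+4)\ell-1$. These include the whole radius-$r$ window $[5r\ell,11r\ell]$ of block $4r$.

Hence, if two codes differ by a chain and have different supports in block $4r$, every decoder of radius $r$ fails on one of them.

Now let $\mu=\mu_c$. The equation $\Gamma=0$ reads $\kappa+\kappa/P=1$. The $q\times q$ matrix
$$\mathbf V=(1+\mu)\mathbf I-\left(\mu+\frac\mu{qR}\right)\mathbf 1\mathbf 1^T$$
has row sums $\mu P/R>0$, and its other eigenvalues equal $1+\mu$. It is therefore the Gram matrix of some vectors $\mathbf v_1,\dots,\mathbf v_q$. Let $\boldsymbol\phi$ be a unit vector orthogonal to all of them, and define
$$\mathbf h_0=-\frac RP\sum_{a=1}^q\mathbf v_a,\quad\mathbf g_0=\sqrt\kappa\,\boldsymbol\phi,\qquad\mathbf h_a=-\frac{\sqrt\kappa}{qR}\boldsymbol\phi,\quad\mathbf g_a=\mathbf v_a\quad(1\le a\le q).$$

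We have $\|\mathbf h_0\|^2=\kappa/P$ and $\|\mathbf h_a\|^2=\mu/(qR)$ for $a\ge1$, so all $s$ pairs have unit norm. For $a,a'\ge1$,
$$\mathbf g_0^T\mathbf h_a=\mathbf g_a^T\mathbf h_0=-\mu,\qquad \mathbf h_a^T\mathbf h_{a'}+\mathbf g_a^T\mathbf g_{a'}=-\mu\quad(a\ne a').$$
All remaining expressions in the hypothesis of Lemma 2 vanish, so the lemma applies.

For $0\le t\le4r$, let $\mathbf z$ give weight $P^t$ to filter 0 in block $2t$. Let it give weight $RP^t$ to each of the filters $1,\dots,q$ in block $2t+1$. This is a chain, because
$$\mathbf g_0+R\sum_{a\ge1}\mathbf h_a=\mathbf 0,\qquad R\sum_{a\ge1}\mathbf g_a+P\mathbf h_0=\mathbf 0.$$

Let $\mathbf x$ be the restriction of $\mathbf z$ to the blocks congruent to 0 or 1 modulo 4, and let $\mathbf x'=\mathbf x-\mathbf z$. Each code consists of pairs of blocks holding $s$ spikes with amplitude ratio $R$. No stripe meets two pairs of the same code. Both codes therefore belong to $\mathcal X(s,R,R)$, and only $\mathbf x$ has a spike in block $4r$. ∎

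## Appendix D

**Proof of Theorem 4**

*Part (a).* Put $b=\lfloor s/2\rfloor$, $\mu=1/(b\sqrt Q)$ and $\lambda=(1+b\mu^2)^{-1/2}$. For orthonormal vectors $\boldsymbol\phi_1,\dots,\boldsymbol\phi_b$, define
$$\mathbf g_a=\lambda\boldsymbol\phi_a,\qquad\mathbf h_a=-\lambda\mu\sum_{a'=1}^b\boldsymbol\phi_{a'}.$$
These pairs have unit norm. The two expressions in Lemma 2 equal $\lambda^2b\mu^2$ and $\lambda\mu$. Both are at most $\mu$, so the lemma applies.

Let $\mathbf z$ give weight $Q^{t/2}$ to every filter in block $t$, for $0\le t\le8r+1$. It is a chain, since $\sum_a\mathbf g_a+\sqrt Q\sum_a\mathbf h_a=\mathbf 0$. Let $\mathbf x$ be its restriction to the even blocks, and let $\mathbf x'=\mathbf x-\mathbf z$.

In either code, a stripe meets at most two occupied blocks. It thus holds at most $2b\le s$ spikes, with ratio at most $Q$. A stripe centered at a spike meets only one occupied block, so its ratio is 1. Both codes belong to $\mathcal X(s,1,Q)$, and their supports differ in block $4r$.

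*Part (b).* Put $\mu=1/(2qR+1)$. Let $\mathbf G$ be the symmetric $(s+1)\times(s+1)$ matrix with unit diagonal,
$$G_{1,a}=-\mu\quad(2\le a\le s),\qquad G_{s+1,a}=\mu\quad(1\le a\le s),$$
and zeros elsewhere. Since $s\mu\le1$, it is diagonally dominant, and hence a Gram matrix. Apply Lemma 2 with heads that realize $\mathbf G$ and with zero tails.

Place the weights $(1,R,\dots,R,0)$ at a single position. The active atom 1 has correlation $1-q\mu R$ with $\mathbf y$. The inactive atom $s+1$ has correlation $\mu(1+qR)$. By the choice of $\mu$, these are equal. ∎
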